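\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Fb}{\overline{F}}
\newcommand{\vb}{\overline{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\LU}{\mathrm{LU}}

\begin{document}

\title{Mechanism Design for Excludable Public Projects via Random Codes:\\
The Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An excludable public project costing about $cn$ is to be funded by $n$ agents
with i.i.d.\ valuations in $[0,1]$. For every nondegenerate prior and every
$c>0$ below the top of its support, we determine the exact exponential rate of
the optimal building probability, expected number of consumers, and expected
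welfare. The optimum is over \emph{all} strategy-proof, individually rational,
budget balanced mechanisms. The upper bound holds for every $n$ and allows
randomization. The matching mechanisms are deterministic, balance the budget
exactly, and are built from list-decodable codes.

We also determine the rate of the largest unanimous mechanisms, which include
serial cost sharing and to which earlier optimization was restricted. The two
formulas differ by exchanging a maximum and an integral. If the prior is smooth
and $c$ exceeds the monopoly revenue per agent, then building is exponentially
unlikely under every mechanism, and the restriction loses a further exponential
factor. This happens even for the uniform prior. For every prior the
restriction at most doubles the exponent, and the factor two is tight. Finally,
for smooth priors whose support contains $0$, no largest unanimous mechanism is
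optimal once the cost is large and there are enough agents.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of agents considers paying for a facility that can serve all of them at
no extra cost, and from which any of them can be excluded. Valuations are
private, participation is voluntary, and there is no outside subsidy. The
standard solution is \emph{serial cost sharing}~\cite{Moulin94}, which serves
the largest coalition willing to split the cost equally. Allowing unequal
shares gives the \emph{largest unanimous mechanisms}. Ohseto~\cite{Ohseto00}
showed that these weakly Pareto dominate all strategy-proof, individually
rational mechanisms that satisfy two further assumptions, demand monotonicity
and access independence.

Wang, Guo, Sakurai, Babar and Guo~\cite{Wang20} asked which mechanism maximizes
the \textbf{expected number of consumers} or the \textbf{expected welfare}
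under a known prior. They accepted Ohseto's assumptions as minor and optimized
over largest unanimous mechanisms. Within this family, they proved serial cost
sharing optimal for two and three agents under conditions that include
log-concavity, and found it numerically close to optimal for more agents. For
other priors, they searched the family with neural networks.

We return to their question without the two assumptions. No characterization of
the resulting class of mechanisms is known to us. Nevertheless, its optimal
performance can be found exactly on the exponential scale. Let
$\Fb(t)=\Pr(v_i\ge t)$, and for $\theta\ge0$ define
\begin{align}
Z_{\SP}(\theta)&=1+\int_0^\theta \max_{0\le t\le1}\; t\Fb(t)e^{\tau t}\,d\tau,
\label{eq:ZSP}\\
Z_{\LU}(\theta)&=1+\max_{0\le t\le1}\int_0^\theta t\Fb(t)e^{\tau t}\,d\tau
 \;=\;1+\max_{0\le t\le 1}\Fb(t)\,(e^{\theta t}-1),\label{eq:ZLU}\\
I_X(c)&=\sup_{\theta\ge0}\big(\theta c-\log Z_X(\theta)\big),
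 \qquad X\in\{\SP,\LU\}.\label{eq:I}
\end{align}
Suppose that the valuations are i.i.d.\ on $[0,1]$ and not constant, and that
the cost per agent tends to a value $c>0$ below the top of the support. Our
main result (Theorem~\ref{thm:main}) says that, for both objectives and for the
probability of building,
\[
\text{best mechanism}=e^{-nI_{\SP}(c)+o(n)},\qquad
\text{best largest unanimous mechanism}=e^{-nI_{\LU}(c)+o(n)}.
\]
No regularity of the prior is needed. The first rate is attained by
deterministic mechanisms with exact budget balance and nonnegative payments. It
cannot be improved by randomization, rebates, or budget surpluses.

Both exponents are positive exactly when $c$ exceeds the monopoly revenue
$R=\max_t t\Fb(t)$. This range includes $R<c<\E v_i$, where the project is
almost always worth building but can almost never be financed. For $c>R$ and
every smooth prior we show that $I_{\SP}(c)<I_{\LU}(c)$. So demand monotonicity
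costs an exponential factor, even for uniform or truncated normal valuations.
For all priors, $I_{\SP}\ge I_{\LU}/2$, and the constant is best possible
(Theorem~\ref{thm:compare}). On the exponential scale, the most that general
mechanisms can do is turn a success probability $q$ into $\sqrt q$.

The separation also affects cheap projects. If the prior is smooth and its
support contains $0$, then for every large cost and every large enough
population, \emph{every} largest unanimous mechanism is strictly suboptimal
(Theorem~\ref{thm:never}). These gains can be small in absolute terms. For
atomless priors with a unique monopoly price that excludes some types, we show
that serial cost sharing maximizes the building probability up to an additive
$o(1)$, uniformly in the cost (Theorem~\ref{thm:additive}).

Mailath and Postlewaite~\cite{MP90} proved that the probability of providing a
nonexcludable good vanishes when its cost grows linearly with the population.
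Xi and Xie~\cite{XX21} studied slower cost growth. With exclusion,
Norman~\cite{Norman04} showed that fixed fees are asymptotically optimal. These
results identify limits, and do not distinguish mechanisms whose building
probabilities tend to zero. Deb and Razzolini~\cite{DR99} characterized serial
cost sharing using equal treatment of equals. Dobzinski
\emph{et al.}~\cite{DMRS18} proved that its worst-case social cost ratio is
optimal up to a constant factor. The closest earlier separation is due to
Mass\'o \emph{et al.}~\cite{Masso15}, who perturbed serial cost sharing to
obtain strategy-proof, no-deficit mechanisms with smaller \emph{worst-case}
welfare loss. We are not aware of an earlier determination of the optimal
exponent, or of an exponential separation under independent priors.

The proof of the main result has three ingredients.

\vspace{.1in}\noindent
\emph{A flow of priors.} We add mass to the prior continuously, at a rate whose
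tail dominates the revenue curve of the current measure. Truthfulness and
budget balance then force the mass of the building event to grow exponentially.
This gives the upper bound without any structural description of the mechanism.

\vspace{.1in}\noindent
\emph{Price vectors as codewords.} We superpose exponentially many price
vectors and decode from the reports which one to use. A consumer must not be
able to change the decoded vector while remaining a consumer. We ensure this by
raising prices as reports rise, along an equal-revenue curve, and by excluding
the few agents who could still affect the decoding. That there are few such
agents is a list-decoding property of random codes, proved by the classical
argument (see~\cite{Elias91}). Our random price thresholds resemble the
consensus estimates of Goldberg and Hartline~\cite{GH03}. We remove their
randomness in the manner of earlier work on derandomizing
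auctions~\cite{Aggarwal05,BNW15}.

\vspace{.1in}\noindent
\emph{Exclusion as a balancing device.} The resulting revenue is nearly
constant. A small group of agents makes it exactly constant: each faces a fixed
small price, and only as many are admitted as are needed. The underlying
difficulty, that calling off a truthful sale for lack of revenue can destroy
truthfulness, was studied by Fiat \emph{et al.}~\cite{FGHK02} in their work on
cancellable auctions.

\section{Model Description}

There are $n$ agents and the project costs $C>0$. The valuations $v_i\in[0,1]$
are i.i.d.\ with law $\mu$. Dividing all amounts by $C$ gives the unit cost used
in~\cite{Wang20}. Throughout, $\mu$ is not a point mass. Let $\vb$ be the
largest point of its support and let $R=\max_t t\Fb(t)$, so that $0<R<\vb$.
Maxima of this kind exist because $\Fb$ is upper semicontinuous. We call $\mu$
\emph{smooth} if it has no atoms and $\Fb$ is differentiable on $(0,\vb)$.
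Logarithms are natural, and mechanisms are Borel maps defined on all of
$[0,1]^n$.

\begin{definition}[Feasible mechanism]
A feasible mechanism deterministically selects a set of consumers $S(v)$ and
payments $p_i(v)\ge0$. The project is built if $S(v)\neq\emptyset$. The payments
sum to $C$ if it is built and to $0$ otherwise. Agent $i$ has utility
$v_i\one\{i\in S\}-p_i$. Whatever the others report, truthful reporting
maximizes this utility (strategy-proofness) and makes it nonnegative
(individual rationality).
\end{definition}

The last two properties follow from the \emph{threshold property}: for every
$i$ and $v_{-i}$, either $i$ never consumes, or there is a price $t$ such that
she consumes exactly when $v_i\ge t$ and then pays $t$; nonconsumers pay
nothing.

Our general upper bound holds for a larger class.

\begin{definition}[Relaxed mechanism]
A relaxed mechanism specifies a building probability $y(v)\in[0,1]$,
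consumption probabilities $x_i(v)\in[0,y(v)]$, and expected payments
$p_i(v)\in\mathbb R$. It is strategy-proof and individually rational for the
utilities $v_ix_i-p_i$, and $\sum_ip_i(v)\ge Cy(v)$ for every $v$.
\end{definition}

The \emph{three objectives} are the building probability $\E y$, the expected
number of consumers $\E\sum_ix_i$, and the expected welfare
$\E\sum_i(v_ix_i-p_i)$. Each is at most $n\E y$.

\begin{definition}[Largest unanimous mechanism~\cite{Ohseto00}]
Each nonempty coalition has fixed nonnegative cost shares summing to $C$, and no
member's share increases when the coalition grows. A coalition \emph{approves}
if every member reports at least her share. Approving coalitions are closed
under union. The largest one, if there is any, consumes and pays its shares.
Serial cost sharing is the case of equal shares.
\end{definition}

\begin{definition}[Stable mechanism]
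A feasible mechanism is stable if raising a consumer's report never changes the
set of consumers.
\end{definition}

Stability is a consequence of demand monotonicity as defined
in~\cite{Ohseto00,Wang20}. Largest unanimous mechanisms are feasible and stable.
To see stability, let a member $i$ of the chosen coalition $S$ raise her report,
and let $S'\supseteq S$ be the new choice. Her share in $S'$ is at most her
share in $S$. So $S'$ approved before the change, and $S'=S$.

A small example shows that largest unanimous mechanisms can miss the optimum.

\begin{example}
Let $n=3$ and $C=1$. Each valuation is $\frac34$ with probability $\frac14$ and
is $\frac14$ otherwise. With indices modulo $3$, if $v_j\ge\frac34$,
$v_{j+1}\ge\frac14$ and $v_{j+2}<\frac34$, then serve $j$ at price $\frac34$ and
$j+1$ at price $\frac14$. The three regions are disjoint, and the threshold
property holds. The building probability is $\frac9{16}$.

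In a largest unanimous mechanism some agent, say $1$, has a share of at least
$\frac13$ in every coalition containing her. When $v_1=\frac14$, only $\{2,3\}$
can approve, and it cannot approve both $(\frac34,\frac14)$ and
$(\frac14,\frac34)$. So the building probability is at most
$1-\frac{27}{64}-\frac9{64}=\frac7{16}$.
\end{example}

\section{Exponents and Bounds}

We first record some properties of \eqref{eq:ZSP}--\eqref{eq:I}. For all $t$
and $\theta\geq 0$,
\[
Z_{\SP}(\theta)\ge Z_{\LU}(\theta)\ge \E e^{\theta t\one\{v_i\ge t\}}
\ge\max\big\{\Fb(t)e^{\theta t},\,e^{\theta t\Fb(t)}\big\}.
\]
Hence the suprema in \eqref{eq:I} are finite and attained for $0<c<\vb$. Both
exponents are convex, and thus continuous, on this interval, and they vanish on
$(0,R]$. They are positive on $(R,\vb)$ because $Z_{\SP}'(0)=R$.

\begin{theorem}[Optimal exponents]\label{thm:main}
Let the cost with $n$ agents be $C_n$, where $C_n/n\to c\in(0,\vb)$. Fix any of
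the three objectives.
\begin{itemize}
\item Its supremum over feasible mechanisms is $e^{-nI_{\SP}(c)+o(n)}$. The same
holds for relaxed mechanisms.
\item Its supremum over largest unanimous mechanisms is
$e^{-nI_{\LU}(c)+o(n)}$. The same holds for stable mechanisms.
\end{itemize}
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:stable}. The
lower bounds follow from Theorems~\ref{thm:LUlower} and~\ref{thm:code}, applied
with a slightly larger $c$, and the continuity of the exponents.

\subsection{Upper Bound for All Mechanisms}

\begin{theorem}\label{thm:upper}
For all $n$, $C$ and $\theta\ge0$, every relaxed mechanism satisfies
$\E y\le e^{-\theta C}Z_{\SP}(\theta)^n$.
\end{theorem}

\begin{proof}
Let $m_t(\tau)=\max_{t\le u\le1}u\Fb(u)e^{\tau u}$. This is continuous in $\tau$.
In $t$ it is nonincreasing and, by upper semicontinuity of $\Fb$,
left-continuous. So there are finite nonnegative measures $\lambda_\tau$ on
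$[0,1]$, depending measurably on $\tau$, with $\lambda_\tau([t,1])=m_t(\tau)$.
Define
\[
\nu_\tau=\mu+\int_0^\tau\lambda_s\,ds .
\]
The total mass of $\nu_\tau$ is $Z_{\SP}(\tau)$.

For $s\le\tau$ we have $m_t(s)\le e^{-t(\tau-s)}m_t(\tau)$. Also
$t\Fb(t)\le m_t(0)$. Therefore
\begin{equation}\label{eq:tail}
t\,\nu_\tau([t,1])\le m_t(\tau)\Big(e^{-t\tau}+\int_0^\tau te^{-t(\tau-s)}ds\Big)
=\lambda_\tau([t,1]).
\end{equation}
Taking limits from the right gives the same inequality for $(t,1]$.

Fix $i$ and $v_{-i}$, and view $x_i$, $p_i$ and $y$ as functions of $v_i$. By
strategy-proofness and individual rationality~\cite{Myerson81}, $x_i$ is
nondecreasing and $p_i(v_i)\le v_ix_i(v_i)-\int_0^{v_i}x_i(u)\,du$. For
$r\in[0,1]$, the set $J_r=\{u:x_i(u)>r\}$ has the form $[t_r,1]$ or $(t_r,1]$,
possibly empty. Substituting $x_i=\int_0^1\one_{J_r}\,dr$ gives
$p_i\le\int_0^1t_r\one_{J_r}\,dr$. By \eqref{eq:tail},
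\begin{equation}\label{eq:oneagent}
\int p_i\,d\nu_\tau\le\int_0^1\lambda_\tau(J_r)\,dr
=\int x_i\,d\lambda_\tau\le\int y\,d\lambda_\tau .
\end{equation}
The payments are bounded, since each is at most $1$ and their sum is
nonnegative.

Let $Y(\tau)=\int y\,d\nu_\tau^{\otimes n}$. Expand the product measure and sort
the terms by the coordinate with the largest time variable. Then apply
\eqref{eq:oneagent} and the budget constraint:
\begin{align*}
Y(\tau)&=Y(0)+\int_0^\tau\sum_i\iint y(v)\,\lambda_s(dv_i)\,
   \nu_s^{\otimes(n-1)}(dv_{-i})\,ds\\
&\ge Y(0)+\int_0^\tau\!\int\sum_ip_i\,d\nu_s^{\otimes n}\,ds
\;\ge\; Y(0)+C\int_0^\tau Y(s)\,ds .
\end{align*}
Iterating this inequality gives $Y(\theta)\ge e^{\theta C}Y(0)$. Finally,
$Y(0)=\E y$, and $Y(\theta)\le Z_{\SP}(\theta)^n$ because $y\le1$.
\end{proof}

\subsection{Upper Bound for Stable Mechanisms}

\begin{theorem}\label{thm:stable}
For all $n$, $C$ and $\theta\ge0$, a stable mechanism builds with probability at
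most $e^{-\theta C}Z_{\LU}(\theta)^n$.
\end{theorem}

\begin{proof}
Let $\nu$ be $\mu$ plus an atom of mass $Z_{\LU}(\theta)-1$ at the point $1$. If
$J$ is a nonempty interval $[t,1]$ or $(t,1]$, then \eqref{eq:ZLU} gives
$\nu(J)\ge e^{\theta t}\mu(J)$.

Fix a nonempty set $S$ and the reports $v_{-S}$ of the other agents. Let $U$ be
the set of $v_S$ for which the consumers are exactly $S$, and suppose
$U\ne\emptyset$. By stability, $U$ is closed under raising coordinates. Let $t_i$
be the payment of $i\in S$ when all members of $S$ report $1$, so that
$\sum_{i\in S}t_i=C$. If $v_S\in U$, then $i$ still consumes when she reports
$v_i$ and the other members of $S$ report $1$. There she pays $t_i$ by
strategy-proofness, so $v_i\ge t_i$.

Thus every nonempty section of $U$ in direction $i$ is an interval containing
$1$ whose left endpoint is at least $t_i$. Replacing $\mu$ by $\nu$ one
coordinate at a time gives $\nu^{\otimes S}(U)\ge e^{\theta C}\mu^{\otimes S}(U)$.
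Integrating over $v_{-S}$ and using $\nu\ge\mu$, we obtain
\[
\nu^{\otimes n}\{v:S(v)=S\}\ge e^{\theta C}\Pr(S(v)=S).
\]
Now sum over all nonempty $S$.
\end{proof}

\subsection{Largest Unanimous Mechanism Analysis}

Both lower bounds use finitely many prices. For $0<\delta<\vb$, let $P_\delta$ be
the set of multiples of $\delta$ in $(0,\vb)$. Define $Z^\delta_X$ like $Z_X$,
with the maximum restricted to $t\in P_\delta$.

\begin{lemma}\label{lem:grid}
Let $X\in\{\SP,\LU\}$, $c\in(0,\vb)$ and $\eta>0$. There are $\delta$ and
$c'\in(c,\vb)$ such that $\theta c'-\log Z_X^\delta(\theta)$ attains its maximum
over $[0,\infty)$ at some $\theta>0$, and this maximum lies in
$(0,I_X(c)+\eta]$.
\end{lemma}

\begin{proof}
Since $I_X$ is continuous and vanishes on $(0,R]$, we can choose $c'$ with
$\max\{c,R\}<c'<\vb$ and $I_X(c')\le I_X(c)+\eta/2$. Fix $c'<t_1<t_2<\vb$. For
small $\delta$ the grid meets $[t_1,t_2]$, so
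$Z^\delta_X(\theta)\ge\Fb(t_2)e^{\theta t_1}$. The function to be maximized is
therefore negative beyond some $\Theta$ that does not depend on $\delta$. It
vanishes at $0$, where its right derivative is at least $c'-R>0$. So it has a
positive maximum, attained in $(0,\Theta]$.

Any $t\in(\delta,\vb]$ can be lowered by at most $\delta$ to a point of
$P_\delta$, and this does not decrease $\Fb$. Prices $t\le\delta$ contribute
$O(\delta)$, and prices above $\vb$ contribute nothing. Hence
$Z_X^\delta\to Z_X$ uniformly on $[0,\Theta]$. For small $\delta$ the maximum is
at most $I_X(c')+\eta/2$.
\end{proof}

\begin{theorem}\label{thm:LUlower}
Let $c\in(0,\vb)$ and $\eta>0$. For all large $n$ and every cost $C\le cn$, some
largest unanimous mechanism has all three objectives at least
$e^{-n(I_{\LU}(c)+\eta)}$.
\end{theorem}

\begin{proof}
Take $\delta,c',\theta$ from Lemma~\ref{lem:grid} with $\eta/2$ in place of
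$\eta$. Let $\Lambda_t(\theta)=\log\E e^{\theta t\one\{v_i\ge t\}}$ and
$\Lambda=\max_{t\in P_\delta}\Lambda_t=\log Z^\delta_{\LU}$. By the optimality of
$\theta$, the number $c'$ lies between the one-sided derivatives of $\Lambda$ at
$\theta$. So there are $s,t\in P_\delta$ and $\alpha\in[0,1]$ with
\[
\Lambda_s(\theta)=\Lambda_t(\theta)=\Lambda(\theta),\qquad
\alpha\Lambda_s'(\theta)+(1-\alpha)\Lambda_t'(\theta)=c'.
\]
Give weight $\omega_i=s$ to $\lfloor\alpha n\rfloor$ agents and weight
$\omega_i=t$ to the others. Let every coalition share the cost in proportion to
the weights. This defines a largest unanimous mechanism.

Put $V=\sum_i\omega_i\one\{v_i\ge\omega_i\}$. Under the product law with density
$e^{\theta V-n\Lambda(\theta)}$ relative to $\mu^{\otimes n}$, we have
$V/n\to c'$ in probability. So, for fixed $0<\zeta<(c'-c)/2$ and large $n$,
\[
\Pr(|V-c'n|\le\zeta n)\ge\tfrac12e^{-n(\theta c'-\Lambda(\theta)+\theta\zeta)}.
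\]
On this event $V\ge C+\zeta n$. The coalition $\{i:v_i\ge\omega_i\}$ then
approves, and the welfare is at least $V-C\ge\zeta n$. It remains to take
$\theta\zeta<\eta/2$.
\end{proof}

\section{Mechanism Design via Random Codes}\label{sec:codes}

We now match Theorem~\ref{thm:upper} with deterministic, exactly balanced
mechanisms.

\begin{theorem}\label{thm:code}
Let $c\in(0,\vb)$ and $\eta>0$. For all large $n$ and every cost $C\le cn$, some
feasible mechanism has all three objectives at least $e^{-n(I_{\SP}(c)+\eta)}$.
\end{theorem}

It suffices to prove this with $3\eta$ in the exponent. For the rest of the
section, fix $\delta,c',\theta$ from Lemma~\ref{lem:grid} with $X=\SP$, and write
\[
Z=Z^\delta_{\SP}(\theta),\qquad J=\theta c'-\log Z\in(0,I_{\SP}(c)+\eta].
\]
We will choose a small $\varepsilon>0$ and then a large integer $N$. Implied
constants may depend on everything chosen before $N$.

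\subsection{Price Ladder}

Let $m(\tau)=\max_{t\in P_\delta}t\Fb(t)e^{\tau t}$. The first-order condition
for $\theta$ is $m(\theta)/Z=c'$. The function $\log m$ is the maximum of
finitely many lines with distinct positive slopes. So there are prices
$a_1<\dots<a_K$ in $P_\delta$ and times $0=\tau_0<\dots<\tau_K=\theta$ such that
\[
m(\tau)=r_ke^{\tau a_k}\quad\text{on }[\tau_{k-1},\tau_k],
\qquad\text{where } r_k=a_k\Fb(a_k).
\]
Comparing the two expressions for $m(\tau_k)$ shows that $r_1>\dots>r_K$. Define
\[
s_0=0,\qquad s_k=\frac{m(\tau_k)}Z,\qquad
\pi_k=\frac{s_k-s_{k-1}}{a_k}>0\quad(1\le k\le K),\qquad
\pi_0=\frac{1-\Fb(a_1)}Z .
\]
We have $Z=1+\sum_{k=1}^K(m(\tau_k)-m(\tau_{k-1}))/a_k$ and
$m(0)/a_1=\Fb(a_1)$. Therefore
\begin{equation}\label{eq:pi}
\sum_{j=0}^K\pi_j=1,\qquad \sum_{j=1}^k\pi_ja_j=s_k,\qquad s_K=c'<1 .
\end{equation}
A codeword will assign the price $a_j$ to a fraction $\pi_j$ of the agents and
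will exclude a fraction $\pi_0$.

We need one identity. For $1\le k\le K$, let
$Q_k=\sum_{j\ge k}\pi_j+s_{k-1}/a_k$. Then
\begin{equation}\label{eq:identity}
\Phi:=Q_1\log s_1+\sum_{k=2}^KQ_k\log\frac{s_k}{s_{k-1}}
=\theta c'+\sum_{j=1}^K\pi_j\log\frac{r_j}Z .
\end{equation}
Indeed, $\log s_j=\log(r_j/Z)+\tau_ja_j$, and
$\log(s_k/s_{k-1})=a_k(\tau_k-\tau_{k-1})$ for $k\ge2$. So
\[
\Phi=\sum_{j=1}^K\pi_j\log s_j+\sum_{k=1}^Ks_{k-1}(\tau_k-\tau_{k-1})
=\sum_{j=1}^K\pi_j\log\frac{r_j}Z+\sum_{k=1}^K(s_k\tau_k-s_{k-1}\tau_{k-1}),
\]
and the last sum equals $s_K\tau_K=\theta c'$.

\subsection{Offers for a Single Word}

Let $N_j=\lfloor\pi_jN\rfloor$. We use $\sum_{j=0}^KN_j\le N$ agents, called the
\emph{coded agents}. The \emph{level} $\ell_i\in\{0,\dots,K\}$ of such an agent
is the number of prices $a_k$ that do not exceed her report. She \emph{accepts}
$a_k$ if $\ell_i\ge k$.

A \emph{word} $w$ assigns a symbol $w_i\in\{0,\dots,K\}$ to each coded agent and
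uses the symbol $j$ exactly $N_j$ times. Its \emph{box} is the product set of
level profiles
\[
B_w=\{\ell:\ \ell_i=0\text{ if }w_i=0,\ \text{ and }\ \ell_i\ge w_i\text{ otherwise}\}.
\]
Write $N_{jk}(\ell)=|\{i:w_i=j,\ \ell_i\ge k\}|$, suppressing $w$. The
\emph{region} of $w$ is
\[
A_w=\{\ell\in B_w:\ a_kN_{jk}(\ell)\le(a_j+3\varepsilon)N_j
\text{ for all }1\le j<k\le K\}.
\]
In this region, no group of agents with a common symbol would yield much more
revenue at a higher price. Let $T=\sum_{j\ge1}a_jN_j=c'N-O(1)$.

The next lemma gives offers that raise about $T$ and prevent an accepting agent
from leaving the region while she still accepts.

\begin{lemma}\label{lem:offers}
For large $N$ and every word $w$, the agents $i$ with $w_i\ge1$ can be given
offers $t_i^w(\ell_{-i})\in\{a_{w_i},\dots,a_K\}$ such that the following hold
for every $\ell\in A_w$.
\begin{enumerate}
\item[(i)] If $t_i^w(\ell_{-i})=a_k$ and $\ell_i\ge k$, then
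$(k',\ell_{-i})\in A_w$ for all $k'\ge k$.
\item[(ii)] The sum of the accepted offers lies in
$[T-\varepsilon N,\,T+4\varepsilon N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each pair $(i,\ell_{-i})$ with $j=w_i\ge1$, independently draw $U$ uniformly
from $[\varepsilon,2\varepsilon]$. Let $N_{jk}^{-i}$ be the count $N_{jk}$ with
agent $i$ omitted. Offer $a_k$ for the largest $k>j$ such that
\begin{equation}\label{eq:test}
a_kN^{-i}_{jk}\ge(a_j+U)N_j ,
\end{equation}
and offer $a_j$ if there is no such $k$.

Property (i) holds for every draw. Suppose that $i$ is offered $a_k$ and moves
among the levels at least $k$. The profile stays in $B_w$, and only the counts
$N_{jh}$ with $h>k$ can change. The test \eqref{eq:test} failed for each such
$h$. So after the move,
$a_hN_{jh}\le(a_j+2\varepsilon)N_j+1\le(a_j+3\varepsilon)N_j$.

For (ii), fix $\ell\in A_w$ and $j\ge1$. Let $\kappa(U)$ be the level selected by
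the same rule with $N_{jk}(\ell)$ in place of $N_{jk}^{-i}$. For each $k$, the
two tests disagree only when $U$ lies in an interval of length at most $1/N_j$.
So an agent with symbol $j$ is offered $a_{\kappa(U)}$, for her own draw $U$,
except with probability at most $K/(\varepsilon N_j)$. The expected sum of
accepted offers in this group is therefore within $K/\varepsilon$ of
\[
\E\big[a_{\kappa(U)}N_{j\kappa(U)}(\ell)\big]\in
\big[a_jN_j,\ (a_j+3\varepsilon)N_j\big].
\]
The lower bound comes from the test and from $N_{jj}=N_j$. The upper bound comes
from $\ell\in A_w$.

Thus the expected total is within $K^2/\varepsilon$ of the interval
$[T,T+3\varepsilon N]$. At a fixed profile, the total is a sum of at most $N$
independent variables in $[0,1]$. By Hoeffding's inequality, for large $N$, (ii)
fails at $\ell$ with probability at most $2e^{-\varepsilon^2N/2}$.

The Lov\'asz local lemma~\cite{AS16} states that finitely many events can be
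avoided simultaneously if each has probability at most $q$, each is mutually
independent of all but at most $d$ others, and $e\,q\,(d+1)\le1$. Two distinct
profiles share a draw only if they differ in exactly one coordinate, so here
$d\le KN$. The condition holds for large $N$.
\end{proof}

\subsection{Choosing the Code}

Call a word $w$ \emph{near} a profile $\ell$ if $B_w$ contains a profile that
differs from $\ell$ in at most one coordinate. A \emph{code} $\mathcal C$ is a set
of words. A profile $\ell$ is \emph{decodable} if it lies in $A_w$ for some
$w\in\mathcal C$ and in the box of no other word of $\mathcal C$. We then write
$w(\ell)=w$.

\begin{lemma}\label{lem:code}
There is a constant $L$ such that, for all large $N$, some code has the following
properties.
\begin{enumerate}
\item[(i)] At most $L$ of its words are near any given decodable profile.
\item[(ii)] The level profile is decodable with probability at least
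$e^{-N(J+(3\theta+2)\varepsilon)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first count the boxes that contain an arbitrary profile $\ell$. By
\eqref{eq:pi},
\[
G(\ell):=\prod_{i:\ell_i\ge1}s_{\ell_i}
=\prod_{i:\ell_i\ge1}\ \sum_{j=1}^{\ell_i}\pi_ja_j .
\]
A word whose box contains $\ell$ has its zeros exactly where $\ell$ does. Each
such word gives its own term in the expansion of this product, with value
$\prod_{j\ge1}(\pi_ja_j)^{N_j}$. So the number of these words is at most
\begin{equation}\label{eq:count}
G(\ell)\prod_{j\ge1}(\pi_ja_j)^{-N_j}.
\end{equation}

Let $\Omega$ be the union of the regions of all words, and let $\ell\in\Omega$.
Then $\ell$ has $NQ_1+O(1)$ nonzero coordinates. For $k\ge2$, the number of
coordinates of level at least $k$ is at most
\[
\sum_{j\ge k}N_j+\sum_{1\le j<k}\frac{(a_j+3\varepsilon)N_j}{a_k}
\le N\Big(Q_k+\frac{3\varepsilon}{a_k}\Big).
\]
Since $\log(s_k/s_{k-1})=a_k(\tau_k-\tau_{k-1})>0$, it follows that
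$\log G(\ell)\le N(\Phi+3\theta\varepsilon)+O(1)$. Changing one coordinate
multiplies $G$ by at most $1/s_1$, and there are at most $KN$ such changes. By
\eqref{eq:identity} and \eqref{eq:count}, the number of words near any
$\ell\in\Omega$ is bounded by a common number $D\ge1$ with
\[
\log D=N\Big(\theta c'+3\theta\varepsilon
+\sum_{j\ge1}\pi_j\log\frac{\Fb(a_j)}{Z\pi_j}\Big)+O(\log N).
\]

Let $W$ be the number of words. Every box has the same probability
$\beta=(\pi_0Z)^{N_0}\prod_{j\ge1}\Fb(a_j)^{N_j}$, where $0^0=1$. Stirling's
formula gives
\[
\log(W\beta)=N\Big(\pi_0\log Z+\sum_{j\ge1}\pi_j\log\frac{\Fb(a_j)}{\pi_j}\Big)
+O(\log N).
\]
Subtracting, we obtain
\begin{equation}\label{eq:ratio}
\log(W\beta/D)=-N(J+3\theta\varepsilon)+O(\log N).
\end{equation}
Conditionally on $B_w$, the count $N_{jk}$ with $k>j$ is binomial, and
$a_kN_{jk}$ has mean $a_jN_jr_k/r_j\le a_jN_j$. By the law of large numbers,
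$\Pr(A_w)\ge\beta/2$ for large $N$.

Now include each word in $\mathcal C$ independently with probability
$\rho=e^{-\varepsilon N}/D$. For fixed $w$ and $\ell\in A_w$, the probability that
$\ell$ is decodable with $w(\ell)=w$ is at least $\rho(1-\rho D)\ge\rho/2$. So the
probability of decodability, averaged over codes, is at least
\[
\gamma:=\rho W\beta/4=e^{-N(J+(3\theta+1)\varepsilon)+O(\log N)},
\]
by \eqref{eq:ratio}. The probability that some $\ell\in\Omega$ has more than $L$
words of $\mathcal C$ near it is at most
\[
(K+1)^N(\rho D)^{L+1}=(K+1)^Ne^{-\varepsilon(L+1)N}.
\]
This is below $\gamma/2$ for a large constant $L$ and all large $N$. Hence some
code satisfies (i) and has decodability probability at least $\gamma/2$, which
gives (ii).
\end{proof}

\subsection{Exact Budget Balance}

Fix the offers of Lemma~\ref{lem:offers} and the code of Lemma~\ref{lem:code}.
Let $\ell$ be decodable. Call agent $i$ \emph{blocked} at $\ell$ if some profile
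$(k,\ell_{-i})$ lies in $B_{w'}$ for a word $w'\in\mathcal C$ other than
$w(\ell)$. Such a box is a product set that does not contain $\ell$, so it blocks
at most one agent. Hence at most $L$ agents are blocked.

Call $i$ \emph{selected} at $\ell$ if her symbol in $w(\ell)$ is nonzero, she is
not blocked, and she accepts $t_i^{w(\ell)}(\ell_{-i})$. Let $V(\ell)$ be the sum
of the offers to the selected agents. It is a multiple of $\delta$, and
\[
T-\varepsilon N-L\le V(\ell)\le T+4\varepsilon N .
\]
Put $\Gamma=\delta\lceil(T+4\varepsilon N)/\delta\rceil$ and
$M=\lceil6\varepsilon N/\delta\rceil$. For large $N$, the number
$(\Gamma-V(\ell))/\delta$ is an integer between $0$ and $M$.

\begin{definition}[Block mechanism]
A block consists of the coded agents and $M$ further agents, called balancers, in
a fixed order. It builds if and only if the level profile $\ell$ of the coded
agents is decodable and every balancer reports at least $\delta$. In that case,
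the selected agents consume and pay their offers, and the first
$(\Gamma-V(\ell))/\delta$ balancers consume and pay $\delta$. Nobody else
consumes or pays.
\end{definition}

\begin{lemma}\label{lem:block}
The block mechanism has the threshold property and is feasible for the cost
$\Gamma$.
\end{lemma}

\begin{proof}
Whenever it builds, the payments sum to $\Gamma$. Given the other reports, a
balancer either never consumes, or consumes at price $\delta$ exactly when she
reports at least $\delta$.

Suppose that a coded agent $i$ consumes at $\ell$. Let $w=w(\ell)$, and let her
offer be $a_k$. Fix all other reports and consider $\ell'=(k',\ell_{-i})$. Since
$i$ is not blocked, $\ell'$ lies in the box of no word of $\mathcal C$ other than
$w$.

If $k'\ge k$, then $\ell'\in A_w$ by Lemma~\ref{lem:offers}(i). So $\ell'$ is
decodable and $w(\ell')=w$. Her offer, and whether she is blocked, depend only on
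$w$ and $\ell_{-i}$. Thus she consumes and pays $a_k$.

If $k'<k$, then either $\ell'$ is not decodable, or $w(\ell')=w$ and she rejects
the offer $a_k$. In both cases she does not consume.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Choose $\varepsilon$ so small that
\[
c\,(1+7\varepsilon/\delta)<c'
\qquad\text{and}\qquad
(3\theta+2)\varepsilon+\frac{7\varepsilon}\delta\log\frac1{\Fb(\delta)}\le\eta .
\]
Let $b$ be the number of agents in a block. Fix $N$ so large that the preceding
lemmas apply and
\[
M\le7\varepsilon N/\delta,\qquad N\le b\le(1+7\varepsilon/\delta)N,\qquad
\Gamma\ge c'N .
\]
Then $\Gamma>cb$, and a block builds with probability
\[
q\ge e^{-N(J+(3\theta+2)\varepsilon)}\,\Fb(\delta)^M\ge e^{-b(J+\eta)} .
\]

Given $n$ and $C\le cn$, form $g=\lceil C/\Gamma\rceil-1$ disjoint blocks. Divide
the remaining cost $C-g\Gamma\in(0,\Gamma]$ equally among $h=\Gamma/\delta$
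additional agents, whose shares are then at most $\delta$. Since
$gb\le(cb/\Gamma)n$, there are enough agents when $n$ is large. Unused agents
never consume or pay.

Build if and only if every block would build and every additional agent reports
at least her share. In that case, carry out the outcome of each block and serve
the additional agents at their shares. The payments sum to $C$. The reports
outside an agent's block either leave her threshold unchanged or prevent her from
consuming at all. The additional agents also face thresholds. So the mechanism is
feasible.

The building probability, and hence the expected number of consumers, is at least
$q^g\Fb(\delta)^h$. The expected utility of one additional agent, and hence the
expected welfare, is at least $q^g\Fb(\delta)^{h-1}\E(v_i-\delta)^+$. The factors
multiplying $q^g$ are positive constants, because $\delta<\vb$. Finally,
$q^g\ge e^{-n(J+\eta)}\ge e^{-n(I_{\SP}(c)+2\eta)}$. So all three objectives are
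at least $e^{-n(I_{\SP}(c)+3\eta)}$ for large $n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For fixed $\mu$, $c$ and
$\eta$, the block is a finite table that does not depend on $n$. The mechanism
can therefore be run with $O(n)$ comparisons and table lookups. The table may be
very large, and we make no claim of group strategy-proofness.

\section{Performance Comparisons}

\subsection{The Gap Between the Exponents}

\begin{theorem}\label{thm:compare}
For every prior and every $c\in(0,\vb)$,
\[
\tfrac12I_{\LU}(c)\le I_{\SP}(c)\le I_{\LU}(c).
\]
No constant larger than $\frac12$ works for all priors and costs. If the prior is
smooth and $R<c<\vb$, then $I_{\SP}(c)<I_{\LU}(c)$.
\end{theorem}

\begin{proof}
The upper bound follows from $Z_{\SP}\ge Z_{\LU}$. For the lower bound, fix
$\theta>0$ and define $u>0$ by $Z_{\LU}(2\theta)=e^{2\theta u}$. We claim that
$t\Fb(t)e^{\tau t}\le ue^{\tau u}$ for all $t$ and all $\tau\in[0,\theta]$. This
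is clear for $t\le u$. For $t>u$, we use
$\Fb(t)\le(e^{2\theta u}-1)/(e^{2\theta t}-1)$ and the fact that
\[
\frac{te^{\tau t}}{e^{2\theta t}-1}=e^{(\tau-\theta)t}\,\frac t{2\sinh(\theta t)}
\]
is decreasing in $t$. Integrating the claim gives
$Z_{\SP}(\theta)\le e^{\theta u}=Z_{\LU}(2\theta)^{1/2}$. Hence
$I_{\SP}\ge I_{\LU}/2$. Example~\ref{ex:two} below shows that the constant is
tight.

Now let the prior be smooth and let $R<c<\vb$. The supremum defining $I_{\SP}(c)$
is attained at some $\theta>0$. Let $t$ attain the maximum in $Z_{\LU}(\theta)$.
Since $\Fb(\vb)=0$, we have $0<t<\vb$. Suppose that
$Z_{\SP}(\theta)=Z_{\LU}(\theta)$. By continuity in $\tau$, the same $t$ then
maximizes $u\Fb(u)e^{\tau u}$ for every $\tau\in[0,\theta]$. But the first-order
condition
\[
\Fb(t)+t\Fb'(t)+\tau t\Fb(t)=0
\]
holds for at most one $\tau$. So $Z_{\SP}(\theta)>Z_{\LU}(\theta)$, and
$I_{\SP}(c)<\theta c-\log Z_{\LU}(\theta)\le I_{\LU}(c)$.
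\end{proof}

\begin{example}[Two values]\label{ex:two}
Let a valuation be $1$ with probability $h\in(0,\frac12)$ and $\frac12$ otherwise.
This is a limiting case of the two-peak priors in~\cite{Wang20}. Here
$Z_{\LU}(\theta)=\max\{e^{\theta/2},\,1-h+he^\theta\}$. Also,
$Z_{\SP}(\theta)=e^{\theta/2}$ while $e^{\theta/2}\le\frac1{2h}$, and
$Z_{\SP}(\theta)=\frac1{4h}+he^\theta$ afterwards. For $\frac12<c\le1-h$,
maximizing in \eqref{eq:I} gives
\begin{align*}
I_{\LU}(c)&=(2c-1)\log\frac{1-h}h,\\
I_{\SP}(c)&=(2c-1)\log\frac1{2h}+c\log(2c)+(1-c)\log(2-2c).
\end{align*}
For $h=0.4$ and $c=0.55$, these are about $0.0405$ and $0.0273$. As
$c\downarrow\frac12$, the ratio $I_{\SP}/I_{\LU}$ tends to
$\log\frac1{2h}\big/\log\frac{1-h}h$. This in turn tends to $\frac12$ as
$h\uparrow\frac12$.
\end{example}

\subsection{Suboptimality of Largest Unanimous Mechanisms}

A project that is cheap for the whole population becomes expensive once enough
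agents have dropped out. This carries the separation over to arbitrarily small
costs per agent.

\begin{theorem}\label{thm:never}
Let the prior be smooth, with $0$ in its support, and fix $c_0\in(R,\vb)$. There
is a constant $C_0$ with the following property. If $C\ge C_0$ and $n\ge C/c_0$,
then for every largest unanimous mechanism there is a feasible mechanism that is
strictly better in all three objectives.
\end{theorem}

\begin{proof}
Let $k=\lceil C/c_0\rceil\le n$, and let $\theta$ attain $I_{\LU}(c_0)$. By
Theorem~\ref{thm:stable}, each objective of a largest unanimous mechanism with $k$
agents and cost $C$ is at most $ke^{\theta c_0}e^{-kI_{\LU}(c_0)}$. By
Theorems~\ref{thm:code} and~\ref{thm:compare}, for all large $C$ there is a
feasible mechanism $\mathcal M$ for $k$ agents and cost $C$ whose three objectives
all exceed this bound.

Take any largest unanimous mechanism for $n$ agents. Starting from the set of all
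agents, repeatedly remove an agent whose share in the current coalition is
positive, until a set $S$ of $k$ agents remains. Let $\sigma>0$ be a lower bound
on these shares. Let $\mathcal E$ be the event that all removed agents report less
than $\sigma$. It has positive probability.

On $\mathcal E$, no coalition containing a removed agent approves, because its
earliest removed member has a share of at least $\sigma$. So on $\mathcal E$ the
mechanism is a fixed largest unanimous mechanism for $S$. Run $\mathcal M$ on $S$
instead whenever $\mathcal E$ occurs.

The consumption and payment of every removed agent are unchanged at all profiles.
The agents in $S$ cannot influence $\mathcal E$. Hence the new mechanism is
feasible. Since $\mathcal E$ is independent of the valuations in $S$, all three
objectives strictly increase.
\end{proof}

In particular, log-concavity does not make serial cost sharing optimal among all
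feasible mechanisms. The theorem needs a large cost. It does not decide the case
of $U(0,1)$ valuations and $C=1$ considered in~\cite{Wang20}.

\subsection{Additive Performance of Serial Cost Sharing}

Theorem~\ref{thm:upper} also determines the optimal building probability in the
transition around $C=nR$, where the exponents give no information.

\begin{theorem}\label{thm:additive}
Suppose that the prior has no atoms, and that $t\Fb(t)$ has a unique maximizer
$t^*$, with $\Fb(t^*)<1$. As $n\to\infty$, uniformly in $C$, no relaxed mechanism
exceeds the building probability of serial cost sharing by more than $o(1)$. If
$C=nR+z\sqrt n$ for a fixed $z$, then the optimal building probability tends to
$\Pr(\xi\ge z)$, where $\xi$ is normal with mean $0$ and variance
$(t^*)^2\Fb(t^*)(1-\Fb(t^*))$.
\end{theorem}

\begin{proof}
Let $V=t^*|\{i:v_i\ge t^*\}|$. Serial cost sharing builds whenever $V\ge C$. Let
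$G_\theta(t)$ be the mass of $[t,1]$ under the finite measure
$e^{-\theta t^*\one\{v\ge t^*\}}\mu(dv)$. The constraints on a relaxed mechanism do
not involve the prior. So we may apply Theorem~\ref{thm:upper} to the
normalization of this measure. This gives
\[
\E\big[y\,e^{\theta(C-V)}\big]\le H(\theta)^n,\qquad
H(\theta)=G_\theta(0)+\int_0^\theta\max_t\,tG_\theta(t)e^{\tau t}\,d\tau .
\]
If the maximum is replaced by the value at $t^*$, then $H(\theta)$ becomes
$G_\theta(0)+G_\theta(t^*)(e^{\theta t^*}-1)=1$. Uniformly in $t$ and
$\tau\in[0,\theta]$,
\[
tG_\theta(t)e^{\tau t}=t\Fb(t)+\tau t^2\Fb(t)
-\theta\,t\,t^*\,\Fb(\max\{t,t^*\})+O(\theta^2).
\]
As $\theta\to0$, the maximizers converge to $t^*$ uniformly in $\tau$. The first
term is largest at $t^*$, and the coefficients of $\tau$ and $\theta$ are
continuous in $t$. So the maximum exceeds the value at $t^*$ by $o(\theta)$, and
$H(\theta)=1+o(\theta^2)$.

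Fix $a,\varepsilon>0$ and take $\theta=a/\sqrt n$. Then
\[
\E\big[y\,\one\{V\le C-\varepsilon\sqrt n\}\big]\le e^{-a\varepsilon}(1+o(1)).
\]
By the central limit theorem,
$\Pr(C-\varepsilon\sqrt n<V<C)\le O(\varepsilon)+o(1)$. Both estimates are uniform
in $C$ and in the mechanism. Letting $n\to\infty$, then $a\to\infty$, and then
$\varepsilon\to0$ gives $\E y\le\Pr(V\ge C)+o(1)$. The last assertion follows from
the central limit theorem for $V$.
\end{proof}

\end{document}
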